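# Escaping Saddle Points of Smooth Finite Sums on Manifolds at Nearly the Cost of Euclidean First-Order Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper reduces second-order stationarity on manifolds to first-order stationarity in Euclidean space. The objective is a finite sum with gradient and Hessian Lipschitz constants $L,\rho$, gradient noise $\sigma$ and initial gap $\Delta$, where $\epsilon\le L^2/\rho\le\sigma\le L\Delta/\epsilon$. Suppose some algorithm reaches gradient norm $\epsilon/\mathrm{polylog}$ on all such problems in high-dimensional Euclidean space at oracle cost $Q$. We prove that an $(\epsilon,\sqrt{\rho\epsilon})$-second-order critical point can then be found on every complete Riemannian manifold at cost $\widetilde{\mathcal O}(Q)$. The method uses component gradients, the exponential map and parallel transport, and needs no bound on curvature. The reduction allows arbitrary prices for batches of queries, and it covers individual, mean-square and similarity-type smoothness. With unit prices and fixed constants, it gives $\widetilde{\mathcal O}(\min\{\epsilon^{-3},\sqrt n\,\epsilon^{-2},n^{3/4}\epsilon^{-7/4}\})$ stochastic gradients. We prove that this is optimal up to logarithms in high dimension when $n\ge L^2/(\rho\epsilon)$ and $\epsilon$ is small.

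## 1 Introduction

Let $\mathcal M$ be a complete Riemannian manifold of dimension $d$. We study
$$\min_{x\in\mathcal M}F(x):=\sum_{i=1}^n p_if_i(x),\tag{1}$$
where the $f_i$ are non-convex and the weights $p_i>0$ sum to one. A bound that does not depend on $n$ is called *online*. The goal is an $\epsilon$-second-order critical point: the gradient has norm at most $\epsilon$ and no Hessian eigenvalue is below $-\sqrt{\rho\epsilon}$.

Han and Gao (2020) find such points by running perturbed recursive gradient steps in tangent spaces. Their method, PRSRG, needs $\widetilde{\mathcal O}(n\epsilon^{-3/2}+\sqrt n\,\epsilon^{-2})$ stochastic gradients for finite sums and $\widetilde{\mathcal O}(\epsilon^{-7/2})$ online. They observe that these rates fall short of the first-order rates $\sqrt n\,\epsilon^{-2}$ and $\epsilon^{-3}$, and that other variance-reduced methods show a similar gap. Criscitiello and Boumal (2019, 2020) ask a companion question: must the curvature of $\mathcal M$ appear in complexity bounds?

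Such questions are usually answered one oracle model at a time, by designing an algorithm and comparing it with a lower bound. We answer both for a whole family of models, without needing to know the optimal rate in any of them. All results assume Lipschitz component gradients and Hessians and the parameter range (3) below.

- **A general reduction (Theorem 1).** Finding an $\epsilon$-second-order critical point on any complete manifold costs no more than finding a first-order critical point in Euclidean space of polynomially larger dimension, up to polylogarithmic factors in cost and accuracy. To our knowledge, this is new even for $\mathcal M=\mathbb R^d$.
- **A quantity that governs both problems (Theorems 2 and 3).** We define a number $\Psi$ from the cost of solving positive definite linear systems in the model. Up to logarithms, $\Psi$ bounds the Riemannian second-order problem from above and the Euclidean first-order problem from below.
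- **Explicit rates (Corollary 4).** With unit prices, the term $n\epsilon^{-3/2}$ of PRSRG disappears and $\epsilon^{-7/2}$ becomes $\epsilon^{-3}$. For $n\ge L^2/(\rho\epsilon)$ and small $\epsilon$, we prove a matching lower bound for randomized algorithms, on instances where every component has a Lipschitz Hessian.

## 2 Other related work

Perturbed gradient descent (PRGD) was analysed on manifolds by Sun et al. (2019) and Criscitiello and Boumal (2019). Criscitiello and Boumal (2020) gave an accelerated version (PRAGD). R-SPIDER (Zhang et al., 2018) has curvature-free rates for first-order points. Table 1 compares second-order guarantees.

In Euclidean space, Neon2 (Allen-Zhu and Li, 2018) adds negative curvature search to several first-order methods at an additive cost. Rates for particular models appear in Agarwal et al. (2017), Fang et al. (2018), Arjevani et al. (2020) and Chen et al. (2026). The closest work is Zhou (2026), which determines the Euclidean finite-sum complexity for unit prices and mean-square smoothness. Its lower bound for large $n$ builds on Peng et al. (2026) and controls the Hessian Lipschitz constant only of the average.

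Our proofs borrow several tools:

- Shift-and-invert search for negative curvature follows Agarwal et al. (2017).
- Gradient tracking on a binary tree appears in Arora et al. (2023) and Chen et al. (2026).
- Randomly rotated chains with clipped inputs are due to Carmon et al. (2020).
- Gated chains of quadratics, analysed by confining an algorithm to a Krylov space, are used by Zhang et al. (2026) and Zhou (2026).
- Stick-breaking weights appear in a lower bound of Chen et al. (2026).

The main new step is to build a chain from an *arbitrary* hard linear system, and then to turn the absence of hard systems into a linear solver by duality.

**Table 1.** Stochastic gradients needed for an $\epsilon$-second-order critical point, omitting logarithms and problem constants.

| Method | Finite-sum | Online | Regularity |
|---|---|---|---|
| PRGD (Criscitiello and Boumal, 2019) | $n\epsilon^{-2}$ | – | Lipschitz pullbacks |
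| PRAGD (Criscitiello and Boumal, 2020) | $n\epsilon^{-7/4}$ | – | intrinsic, bounded curvature |
| PRSRG (Han and Gao, 2020) | $n\epsilon^{-3/2}+\sqrt n\epsilon^{-2}$ | $\epsilon^{-7/2}$ | Lipschitz pullbacks |
| Corollary 4 | $\min\{\sqrt n\epsilon^{-2},n^{3/4}\epsilon^{-7/4}\}$ | $\epsilon^{-3}$ | intrinsic, any curvature |

## 3 Preliminaries

For $v\in T_x\mathcal M$, let $P_v$ be parallel transport along $t\mapsto\mathrm{Exp}_x(tv)$, $0\le t\le1$. It is a linear isometry. See Boumal (2023) for background.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. For a tuple $w=(w_1,\dots,w_n)$ of vectors or operators, $\bar w=\sum_ip_iw_i$. The failure probability is $\zeta\in(0,1)$. We put
$$\kappa=L\Delta/\epsilon^2,\qquad \chi=\log(8d\kappa/\zeta),$$
and $\widetilde{\mathcal O}$ hides powers of $\chi$.

**Definition 1 (Oracle model).** An oracle model consists of the weights $p_i$ and two further items.

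1. *Prices.* There is a list of allowed batches. Each is a sequence of at most $B$ indices and has a price of at least $1$. In one round, an algorithm chooses a batch and one point per entry, and then receives the corresponding component gradients. Its *cost* is the largest total price it can pay.
2. *A norm on tuples.* For a bounded set $\mathcal G$ of positive semidefinite $n\times n$ matrices, let
$$\|w\|_\star^2=\sup_{G\in\mathcal G}\sum_{i,j}G_{ij}\langle w_i,w_j\rangle .$$
We require that $\|\cdot\|_\star$ is a norm and that $\|\bar w\|\le\|w\|_\star$, with equality for constant tuples.

Prices can count single gradients, parallel mini-batch rounds, or the waiting time for the slowest worker in a round. Examples of norms are:

- $\max_i\|w_i\|$, for individual smoothness;
- $(\sum_ip_i\|w_i\|^2)^{1/2}$, for mean-square smoothness;
- $\max\{\|\bar w\|,a\max_i\|w_i-\bar w\|\}$ with $a$ large, for similar components.

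For a tuple of operators, let $\|A\|_\star=\sup_{\|v\|=1}\|(A_iv)_i\|_\star$. For any linear map $U$ and for orthogonal direct sums, the definition gives
$$\|(Uw_i)_i\|_\star\le\|U\|\,\|w\|_\star,\qquad \|(w_i\oplus w_i')_i\|_\star^2\le\|w\|_\star^2+\|w'\|_\star^2.\tag{2}$$

### 3.1 Assumptions

**Assumption 1 (Initial gap).** $F(x_0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** The $f_i$ are $C^2$. For all $x$ and all $v\in T_x\mathcal M$,
$$\|(\mathrm{Hess}f_i(x))_i\|_\star\le L,\qquad \|(P_v^{-1}\mathrm{Hess}f_i(\mathrm{Exp}_xv)P_v-\mathrm{Hess}f_i(x))_i\|_\star\le\rho\|v\|.$$

**Assumption 3 (Noise).** $\|(\mathrm{grad}f_i(x)-\mathrm{grad}F(x))_i\|_\star\le\sigma$ for all $x$.

With the maximum norm, these are the intrinsic counterparts of Assumptions 1, 2 and 5 of Han and Gao (2020), who use pullbacks. Throughout, we require
$$\epsilon\le L^2/\rho\le\sigma\le L\Delta/\epsilon.\tag{3}$$
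The middle inequality can be arranged by enlarging $\sigma$. The other two then hold for small $\epsilon$.

**Definition 2.** A point $x$ is an *$\epsilon$-second-order critical point* if $\|\mathrm{grad}F(x)\|\le\epsilon$ and $\mathrm{Hess}F(x)\succeq-\sqrt{\rho\epsilon}\,I$.

### 3.2 Linear schemes

A tuple $A$ of symmetric matrices is *admissible* if $\|A\|_\star\le1$. By (2), direct sums of admissible tuples are admissible.

A *scheme* $\Phi$ starts from a vector $b$ and follows a fixed sequence of batches. For each entry $i$ of a batch, it applies $A_i$ to a fixed linear combination of $b$ and the products from earlier batches. It returns a fixed linear combination $\Phi(A)b$ of all these vectors, so its output is linear in $b$. Its cost is the total price of its batches. Let $\mathcal K_q(A,b)$ be the set of outputs of schemes of cost at most $q$. This set is closed under scalar multiplication.

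**Definition 3 (Solver cost).** $\mathsf S_d(\gamma,\eta)$ is the least $q$ for which there is a finitely supported distribution on schemes of cost at most $q$ with the following property. For every admissible $A$ of dimension at most $d$ with $\bar A\succeq\gamma I$, and every $b$,
$$\Pr\big\{\|\bar A\,\Phi(A)b-b\|\le\eta\gamma\|\bar A^{-1}b\|\big\}\ge1-\eta.\tag{4}$$
With $r_*=\sqrt{\epsilon/\rho}$, define
$$\Psi(\eta)=\sup_{r_*\le r\le\sigma/L}\ \frac{\Delta}{\epsilon r}\;\mathsf S_{d+1}\Big(\frac{\eta\epsilon}{Lr},\eta\Big).\tag{5}$$
An optimal distribution for the term indexed by $r$ is called the *solver at scale $r$*.

## 4 Algorithm

Let $\eta=c_0/\chi$ for a small absolute constant $c_0$, and set
$$\delta=\tfrac12\sqrt{\rho\epsilon},\quad r_0=\frac{r_*}{400},\quad T=\Big\lfloor\frac{20\Delta}{\delta r_0^2}\Big\rfloor,\quad K=\Big\lceil\frac{\log(80\sqrt d)}{\log(10/9)}\Big\rceil,\quad m=\Big\lfloor\log_2\frac{\sigma}{Lr_*}\Big\rfloor.$$
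The method uses two subroutines.

- $\mathsf{Mean}_r(w,W)$ takes a tuple with $\|w\|_\star\le W$ and estimates $\bar w$ within $\eta\epsilon W/(Lr)$, as described in Lemma 9. If $W$ is omitted, then $W=Lr$.
- $\mathsf{Solve}(\lambda,v)$ draws a fresh scheme $\Phi$ from the solver at scale $r_*$. It returns $\Phi(A)v/(5L)$, where $A_i=(\mathrm{Hess}f_i(x)+2\lambda I)/(5L)$. The products are computed from finite differences of gradients.

**Algorithm 1 (Main loop).** For $t=0,\dots,T$:

1. If $2^m$ divides $t$, restart. Set $g_t=0$ and $E=\sqrt{2L\Delta}$. Repeat $C\chi$ times: add $\mathsf{Mean}_{\sigma/L}((\mathrm{grad}f_i(x_t)-g_t)_i,\sigma+E)$ to $g_t$, and set $E\leftarrow\eta\epsilon+E/2$.
2. Otherwise, let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$. With $P$ the transport along the iterates from $x_{t'}$ to $x_t$, set
$$g_t=Pg_{t'}+\mathsf{Mean}_{2^jr_*}\big((\mathrm{grad}f_i(x_t)-P\,\mathrm{grad}f_i(x_{t'}))_i\big).$$
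3. Obtain candidate steps from Algorithm 2 at $(x_t,g_t)$. For each candidate $s$, compute
$$y(s)=\mathsf{Mean}_{r_*}\big((P_s^{-1}\mathrm{grad}f_i(\mathrm{Exp}_{x_t}s)-\mathrm{grad}f_i(x_t))_i\big).$$
4. If some candidate has $\langle g_t+\frac12y(s),s\rangle\le-\delta r_0^2/10$, set $x_{t+1}=\mathrm{Exp}_{x_t}s$. Otherwise return $\mathrm{Exp}_{x_t}s$ for the candidate that minimizes $\|g_t+y(s)\|$.

**Algorithm 2 (Tangent space steps at $(x,g)$).** Repeat $C\chi$ times:

1. Add as a candidate the projection of $-\mathsf{Solve}(\delta,g)$ onto the ball of radius $r_0$.
2. For each $\lambda\in\{\delta,2\delta,4\delta,\dots\}$ with $\lambda\le2L$, draw a standard Gaussian $v_0\in T_x\mathcal M$. Compute $v_l=\lambda\,\mathsf{Solve}(\lambda,v_{l-1})$ for $1\le l\le K$. Add $\pm r_0v_l/\|v_l\|$ for each nonzero $v_l$.

Some shifts $\lambda$ may be too small for (4) to apply. This does no harm, because every candidate is tested before it is used.

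## 5 Main results

Fix an oracle model and parameters satisfying (3). A *Euclidean algorithm of accuracy $\epsilon'$ on $\mathbb R^N$* is any randomized algorithm that returns a point with $\|\nabla F\|\le\epsilon'$, with probability at least $1/2$, on every problem on $\mathbb R^N$ satisfying Assumptions 1–3. Each of its queries may return the value, the gradient and one Hessian-vector product of the chosen component.

**Theorem 1 (Reduction).** *Suppose there is a Euclidean algorithm of accuracy $c\epsilon/\chi^3$ and cost at most $Q\ge1$ on $\mathbb R^N$, for some $N\ge(dBQ\kappa\chi\log3n)^C$. Then, on every complete $d$-dimensional manifold and under Assumptions 1–3, Algorithm 1 returns an $\epsilon$-second-order critical point with probability at least $1-\zeta$. It queries only gradients and costs at most $C\chi^6Q$.*

*If Assumption 3 is dropped on the manifold, the same bound holds with $\sigma:=L\Delta/\epsilon$, given one exact gradient of $F$ at $x_0$.*

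The condition on $N$ can be met whenever the Euclidean cost is at most polylogarithmic in the dimension. Theorem 1 follows from the next two theorems with $\eta=c_0/\chi$.

**Theorem 2 (Upper bound).** *Suppose $\Psi(c_0/\chi)$ is finite. On every complete $d$-dimensional manifold and under Assumptions 1–3, Algorithm 1 returns an $\epsilon$-second-order critical point with probability at least $1-\zeta$, at cost at most $C\chi^4\Psi(c_0/\chi)$. For $\sigma=L\Delta/\epsilon$, a variant without restarts does the same without Assumption 3, given $\mathrm{grad}F(x_0)$.*

**Theorem 3 (Lower bound).** *Let $0<\eta\le1/2$. Suppose a Euclidean algorithm of accuracy $c\eta^3\epsilon$ has cost at most $Q\ge1$ on $\mathbb R^N$, where $N\ge(dBQ\kappa\eta^{-1}\log3n)^C$. Then*
$$\Psi(\eta)\le C\,Q\log^2(\kappa/\eta).$$

**Corollary 4 (Unit prices).** *Let $p_i=1/n$, let each batch be a single index of price $1$, and use the maximum or the mean-square norm. Under Assumptions 1–3 and (3), on any complete manifold, an $\epsilon$-second-order critical point can be found with probability at least $1-\zeta$ using*
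$$\widetilde{\mathcal O}\Big(\Delta\min\Big\{\frac{\sigma L}{\epsilon^3},\ \frac{\sqrt n\,L}{\epsilon^2},\ \frac{n^{3/4}L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\Big\}\Big)$$
*stochastic gradients.*

*Conversely, let $n\ge L^2/(\rho\epsilon)$, $\epsilon\le c\sigma$ and $N\ge(2\kappa)^C$. Then every Euclidean algorithm of accuracy $\epsilon$ on $\mathbb R^N$ needs at least $c\min\{\sqrt n,\sigma/\epsilon\}L\Delta/\epsilon^2$ queries.*

## 6 High-level proof ideas

### 6.1 From linear systems to second-order points

Every accepted step has length at most $r_0$ and lowers $F$ by order $\epsilon r_0$. The whole trajectory therefore has length $\mathcal O(\Delta/\epsilon)$. Tracking the gradient at scale $r$ takes about $\Delta/(\epsilon r)$ mean estimates, and each is a linear system in one extra dimension. This explains (5). Hessians are used in one tangent space at a time, and transport preserves the size of errors, so curvature never enters.

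Saddle points are escaped because schemes are *linear*. A general approximate solver could discard the small component of a random vector along a negative eigenvector. A linear solver must amplify that eigenvector when it is the whole input, so it also amplifies it inside a Gaussian perturbation.

### 6.2 From first-order points to linear systems

The argument has three steps.

1. **Chain.** Suppose one linear system cannot be solved even roughly by a cheap scheme. We build an objective that presents about $\Delta/(\epsilon r)$ copies of it in sequence, each hidden until the previous one is solved. A fast optimizer therefore implies that every system has its own cheap, rough scheme.
2. **Refinement.** Bordered matrices and iterative refinement upgrade rough solutions to small residuals.
3. **Duality.** A scheme that is good for a direct sum of systems is good for most summands. The minimax theorem then gives one randomized scheme for all systems.

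## 7 Conclusion

In every model of Definition 1, under Assumptions 1–3 and (3), escaping saddle points on a manifold has the same worst-case cost as Euclidean first-order stationarity. The equivalence holds up to logarithms and a polynomial change of dimension.

The result counts oracle cost only, and the general solvers come from a non-constructive minimax argument. The method uses exact exponential maps and parallel transport. We claim no optimality for Hessian tolerances below $\sqrt{\rho\epsilon}$, and we do not cover oracles that return full Hessians.

## Appendix A. Useful known results

Let $X$ be a compact metric space.

**Lemma 5 (Minimax; a case of Sion, 1958).** *Let $\mathcal L$ be a family of continuous functions $X\to[0,1]$. Suppose that for every probability measure $\nu$ on $X$, some $\ell\in\mathcal L$ has $\int\ell\,d\nu\le a$. Then for every $a'>a$, some finite convex combination of members of $\mathcal L$ is at most $a'$ everywhere.*

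**Lemma 6 (Uniform sampling).** *Let $G_1,\dots,G_U:\mathbb R^V\times X\to\mathbb R$ be continuous, and polynomial of degree at most $g$ in the first argument. Let $\nu$ be a probability measure on $X$ and let $0<a<1$. There is a list of at most $(2V\log(3gU)/a)^C$ points in which every set $\{x:G_u(\theta,x)>0\}$ has frequency within $a$ of its measure.*

Lemma 6 combines Warren's bound on sign patterns, in the form of Goldberg and Jerrum (1995), with the theorem of Vapnik and Chervonenkis (1971).

## Appendix B. Regularity conditions

**Lemma 7.** *Under Assumption 2, with $y=\mathrm{Exp}_xv$,*
$$\|(P_v^{-1}\mathrm{grad}f_i(y)-\mathrm{grad}f_i(x)-\mathrm{Hess}f_i(x)v)_i\|_\star\le\tfrac\rho2\|v\|^2,\tag{6}$$
$$F(y)\le F(x)+\langle\mathrm{grad}F(x),v\rangle+\tfrac12\langle v,\mathrm{Hess}F(x)v\rangle+\tfrac\rho6\|v\|^3.\tag{7}$$
*If $P$ is transport from $x$ to $x'$ along a piecewise geodesic of length $l$, then $\|(\mathrm{grad}f_i(x')-P\,\mathrm{grad}f_i(x))_i\|_\star\le Ll$. Also, $\|\mathrm{grad}F(x)\|^2\le2L(F(x)-\inf F)$.*

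*Proof.* The derivative of $t\mapsto P_{tv}^{-1}\mathrm{grad}f_i(\mathrm{Exp}_xtv)$ is $P_{tv}^{-1}\mathrm{Hess}f_i(\mathrm{Exp}_xtv)P_{tv}v$. Integrating gives the first three claims. For the last, the step $v=-\mathrm{grad}F(x)/L$ lowers $F$ by at least $\|\mathrm{grad}F(x)\|^2/(2L)$. ∎

For a vector $v$, define the bordered matrix $J(v)=\begin{pmatrix}0&v^\top\\v&0\end{pmatrix}$.

**Lemma 8.** *We have $\|(J(w_i))_i\|_\star\le\|w\|_\star$. If $\|\bar w\|\le\nu$, then $2\nu I+J(\bar w)\succeq\nu I$ and*
$$(2\nu I+J(\bar w))^{-1}(\nu,0)=\frac{(2,\,-\bar w/\nu)}{4-\|\bar w\|^2/\nu^2}.\tag{8}$$

*Proof.* Apply (2) to $J(w_i)(a,v)=(\langle w_i,v\rangle,aw_i)$. The rest is direct computation. ∎

## Appendix C. Proof of the upper bound

### C.1 Proof of Theorem 2

By (3), $T\le C\kappa$. Each of $m$, $K$ and the number of shifts is at most $C\chi$. The algorithm therefore invokes Lemmas 9 and 10 below at most $C\kappa\chi^3$ times. With suitable repetition constants, no invocation whose hypotheses hold fails, except with total probability $\zeta$. We work on this event.

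**Accuracy.** Let $\tau=\delta r_0/200$, which is a fixed multiple of $\epsilon$. Assume inductively that $F(x_t)\le F(x_0)$. Lemma 7 then gives $\|\mathrm{grad}F(x_t)\|\le\sqrt{2L\Delta}$.

During a restart, $E$ remains a bound on the error of $g_t$, because $(\eta\epsilon/\sigma)(\sigma+E)\le\eta\epsilon+E/2$. The restart ends with error at most $3\eta\epsilon$. Every other $g_t$ is linked to a restart by at most $m$ updates. Each update adds error at most $\eta\epsilon$, by Lemmas 7 and 9.

Write $H=\mathrm{Hess}F(x_t)$. For small $c_0$, using (6), we get
$$\|g_t-\mathrm{grad}F(x_t)\|\le(m+3)\eta\epsilon\le\tau,\qquad\|y(s)-Hs\|\le\eta\epsilon+\tfrac\rho2r_0^2\le\tau.$$

**Descent.** By (7), an accepted step changes $F$ by at most
$$-\delta r_0^2/10+\tfrac32\tau r_0+\rho r_0^3/6\le-\delta r_0^2/20.$$
This maintains the induction and shows that the algorithm returns by iteration $T$.

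**Output.** A candidate of type (a) in Lemma 10 passes the test in step 4. So when the algorithm returns, alternative (b) holds. The chosen $s$ then has $\|g_t+y(s)\|\le3\delta r_0$. At the returned point, the gradient norm is at most $3\delta r_0+2\tau\le\epsilon$. The Hessian is at least $-(\delta+\rho r_0)I\succeq-\sqrt{\rho\epsilon}\,I$.

**Cost.** The solver at scale $r$ costs at most $\Psi\epsilon r/\Delta$, and $T+1\le C\Delta/(\epsilon r_*)$.

- Step 1 occurs at most $CL\Delta/(\epsilon\sigma)$ times. Its total cost is at most $C\chi^2\Psi$.
- Step 2 uses scale $2^jr_*$ at most $T/2^j$ times. Its total cost over all $j$ is at most $C\chi^2\Psi$.
- Step 3 creates and tests at most $C\chi^3$ candidates per iteration. Its total cost is at most $C\chi^4\Psi$.

**Without Assumption 3.** Start from the exact $g_0$ and never restart. In step 2, use scale $\min\{2^jr_*,\Delta/\epsilon\}$ and $W=L2^jr_0$. Since $2^jr_0\le Tr_0\le C\Delta/\epsilon$, each update adds error at most $C\eta\epsilon$. Each $g_t$ involves at most $C\chi$ updates, so the same proof applies. ∎

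### C.2 Proofs of key lemmas

In both lemmas, $C'$ is any prescribed absolute constant.

**Lemma 9 (Mean estimation).** *Let $\|w\|_\star\le W$ and $\gamma=\eta\epsilon/(Lr)$. Suppose each $w_i$ can be computed from two gradients of $f_i$. Then $\bar w$ can be estimated within $\gamma W$, with probability at least $1-e^{-C'\chi}$, at $C\chi$ times the cost of the solver at scale $r$.*

*Proof.* Apply the solver to $A_i=(2WI+J(w_i))/(3W)$ and $b=(1/3,0)$. By Lemma 8, $A$ is admissible and $\bar A\succeq I/3$. The exact solution has norm at most $1$ and first coordinate at least $1/2$.

With probability at least $1-\eta$, the output $(a,v)$ has residual at most $\eta\gamma$. Then $a\ge1/2-3\eta\gamma\ge1/4$. The second block row gives $\|a\bar w+2Wv\|\le3\eta\gamma W$. Hence $-2Wv/a$ is within $12\eta\gamma W\le\gamma W/3$ of $\bar w$.

Repeat $C\chi$ times, and return an estimate that is within $2\gamma W/3$ of more than half of the estimates. Hoeffding's inequality gives the claim. ∎

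**Lemma 10 (A good candidate exists).** *Let $H=\mathrm{Hess}F(x)$. With probability at least $1-e^{-C'\chi}$, Algorithm 2 produces a candidate $s$ satisfying one of the following:*

*(a) $\langle g,s\rangle+\frac12\langle s,Hs\rangle\le-\delta r_0^2/9$;*

*(b) $H\succeq-\delta I$ and $\|g+Hs\|\le\frac52\delta r_0$.*

*Proof.* It suffices to show that one repetition succeeds with probability at least $1/2$. First suppose that products are exact. Write $H_\lambda=H+2\lambda I$. If $H\succeq-\lambda I$, then (4) shows that $y=\mathsf{Solve}(\lambda,v)$ satisfies
$$\|H_\lambda y-v\|\le\eta\lambda\|H_\lambda^{-1}v\|\tag{9}$$
with probability at least $1-\eta$.

**Case $H\succeq-\delta I$.** Let $s=-\mathsf{Solve}(\delta,g)$. By (9), $\|H_\delta^{-1}g\|\le2\|s\|$ and $\|H_\delta s+g\|\le2\eta\delta\|s\|$. If $\|s\|\le r_0$, then $\|g+Hs\|\le(2+2\eta)\delta r_0$.

Otherwise, let $a=r_0/\|s\|<1$. Since $\langle g,s\rangle\le-\frac12\langle s,H_\delta s\rangle$,
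$$\langle g,as\rangle+\tfrac12\langle as,H\,as\rangle\le\tfrac12(a^2-a)\langle s,H_\delta s\rangle-\delta r_0^2\le-\delta r_0^2.$$

**Case $\lambda_{\min}(H)=-a<-\delta$.** Take the shift $\lambda\in[a,2a)$. The operator $\lambda H_\lambda^{-1}$ has top eigenvalue $\theta\in[2/3,1]$. Let $u$ be a corresponding unit eigenvector.

Write $v_l=U_lv_{l-1}$, where the random linear maps $U_l$ are independent of each other and of $v_0$. For the analysis, also define $u_0=u$ and $u_l=U_lu_{l-1}$. For small $c_0$ we have $K\eta\le1/20$. So with probability at least $0.9$, inequality (9) holds at every step of both sequences.

When (9) holds along the second sequence, $\|u_l-\lambda H_\lambda^{-1}u_{l-1}\|\le\eta\|u_{l-1}\|$. Induction gives $\|u_l\|\le(\theta+\eta)^l$ and
$$\langle u,u_K\rangle\ge2\theta^K-(\theta+\eta)^K\ge\theta^K/2.$$

Given the maps $U_l$, the number $\langle u,v_K\rangle$ is a centred Gaussian with standard deviation at least $|\langle u,u_K\rangle|$. Its absolute value exceeds one tenth of that with probability at least $0.9$. Also, $\|v_0\|<4\sqrt d$ with probability at least $15/16$. All three events hold together with probability above $1/2$, and then
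$$\|v_K\|\ge\theta^K/20\ge0.6^K\cdot4\sqrt d .$$

Let $l\ge1$ be the first index with $\|v_l\|\ge0.6^l\cdot4\sqrt d$. Then $\|v_l\|\ge0.6\|v_{l-1}\|$, and (9) gives
$$\langle v_l,H_\lambda v_l\rangle\le(1+\eta)\lambda\|v_{l-1}\|\|v_l\|\le\tfrac74\lambda\|v_l\|^2.$$
Thus $\langle v_l,Hv_l\rangle\le-\frac\delta4\|v_l\|^2$. One of the candidates $\pm r_0v_l/\|v_l\|$ makes the left side of (a) at most $-\delta r_0^2/8$.

**Finite differences.** By (6), two gradients give a component Hessian-vector product to any prescribed accuracy. There are finitely many schemes, and at most $K$ are composed. The vector $v_l$ selected above has norm at least $0.6^K$, and projection onto a ball is 1-Lipschitz. A small enough difference step therefore moves the good candidate by arbitrarily little. The bounds proved above leave room for this error in (a) and (b). ∎

## Appendix D. Proof of the lower bound

### D.1 Proof of Theorem 3

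Fix $r\in[r_*,\sigma/L]$, and set
$$\gamma=\frac{\eta\epsilon}{Lr},\qquad\mu=\frac{\eta^2\gamma}{100},\qquad k=\Big\lceil\frac{\Delta}{\epsilon r}\Big\rceil,\qquad q'=\frac{CQ}{k}\log^2\frac1\mu .$$
By (3), these values satisfy the hypotheses of Lemma 11 below, and $L\mu r=\eta^3\epsilon/100$.

An *instance* is a pair $(A,s)$ with $A$ admissible, $\bar A\succeq\gamma I$ and $\|s\|=1$. Define
$$\mathrm{err}(\Phi;A,s)=\gamma^{-1}\|\bar A\,\Phi(A)\bar As-\bar As\|.$$
Lemmas 11 and 12 show that every instance of dimension less than $D$ has a scheme of cost at most $q'$ with error at most $\eta^2/4$, provided $N\ge(2DBQk)^C$.

The instances of dimension $d+1$ form a compact space $X$. Let $\nu$ be a probability measure on $X$. A scheme of cost at most $q'$ uses at most $I=\lceil Bq'\rceil$ products. It is described by one of $n^I$ index sequences and at most $(I+1)^2$ coefficients. Its squared error is a polynomial of degree at most $2I+2$ in those coefficients.

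Lemma 6 therefore gives a list of $m'\le(I\eta^{-1}\log3n)^C$ instances with the following property. For every such scheme, the frequency of $\{\mathrm{err}>\eta/2\}$ in the list is within $\eta/4$ of its $\nu$-measure.

Form the direct sum of the list, scaling each $s$ by $1/\sqrt{m'}$. Take $D=m'(d+1)+1$, which the assumption on $N$ allows. Some scheme of cost at most $q'$ has error at most $\eta^2/4$ on the direct sum. Its squared error there is the average of its squared errors on the list. By Markov's inequality, the error exceeds $\eta/2$ on at most a fraction $\eta^2/4$ of the list. Hence
$$\nu\{\mathrm{err}>\eta/2\}\le\eta/2.$$

Apply Lemma 5 to the continuous losses $\min\{1,(2\,\mathrm{err}/\eta-1)_+\}$. We obtain a finitely supported distribution on schemes with $\Pr\{\mathrm{err}>\eta\}\le\eta$ on every instance in $X$. Smaller instances can be padded with identity blocks. So $\mathsf S_{d+1}(\gamma,\eta)\le q'$.

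Finally, $k\ge\Delta/(\epsilon r)$ and $\log(1/\mu)\le C\log(\kappa/\eta)$. Taking the supremum over $r$ proves the theorem. ∎

### D.2 Proofs of key lemmas

**Lemma 11 (Chain).** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $0<\mu\le1$, $r>0$ and integers $k,D\ge1$ satisfy*
$$L^2\le\rho\sigma,\qquad L\mu/\rho\le r\le\sigma/L,\qquad kL\mu r^2\le\Delta.$$
*Suppose a Euclidean algorithm of accuracy $c_1L\mu r$ has cost at most $Q\ge1$ in some dimension $N\ge(2DBQk)^C$. Put $q=2Q/k$. Then*
$$\mathrm{dist}\big(\bar A^{-1}b,\mathcal K_q(A,b)\big)\le\frac{\|b\|}{20\mu'}\tag{10}$$
*for every $\mu'\ge\mu$, every admissible $A$ of dimension at most $D$ with $\bar A\succeq\mu'I$, and every $b$.*

*Proof.* Replacing $A$ by $(\mu/\mu')A$ reduces the claim to $\mu'=\mu$. Suppose it fails. After padding and scaling, $A$ has dimension $D$, $\|b\|=\mu$, and $s=\bar A^{-1}b$ satisfies
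$$\mathrm{dist}(s,\mathcal K_q(A,b))>1/20.\tag{11}$$
In particular, $1/20<\|s\|\le1$.

**Step 1: the objective.** Let $M$ be a sufficiently large polynomial in $D,B,Q,k$. The variables are a matrix $X\in\mathbb R^{D\times M}$, with the Frobenius norm, and a vector $u$ of dimension $N-DM\ge M$. The $A_i$ act on $X$ from the left, and this action is admissible by (2). For $j\le k$, let $S_j=se_j^\top$. Let $a_1,\dots,a_k$ be orthonormal vectors in the space of $u$.

Fix the following smooth functions, each with bounded derivatives of orders one to three.

- $\Theta$ is nondecreasing, zero on $[-1,1]$ and bounded above. It has slope $1$ on $(-\infty,-2]\cup[2,5]$.
- $\phi(t)=t$ on $[-2,2]$, and $\phi$ vanishes outside $[-3,3]$.
- $\vartheta$ equals $\pi/2$ on $(-\infty,4]$ and $0$ on $[5,\infty)$.
- $\Gamma$ is radial. It equals $1$ on the ball of radius $1/80$ and vanishes outside the ball of radius $1/40$.
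- $\varphi(t)=t$ on $[0,1]$, $0\le\varphi'\le1$, and $\varphi$ is constant on $[2,\infty)$.

Define the clipping map $\mathrm{cl}_R(v)=R\,\varphi(\|v\|/R)\,v/\|v\|$. It is the identity on the ball of radius $R$, it is 1-Lipschitz, and its values have norm at most $2R$. Its $l$-th derivative is at most $CR^{1-l}$ for $l\le3$.

Let $\alpha$ be a small absolute constant, $R=2\sigma/(Lr)\ge2$ and $R'=C\sqrt k/\alpha$. Put
$$z_j=\langle a_j,\mathrm{cl}_{R'}(u)\rangle,\qquad\omega_j=\sin^2\vartheta(z_j)\prod_{l<j}\cos^2\vartheta(z_l),\qquad S=\sum_j\omega_jS_j .$$
The weights $\omega_j$ are nonnegative and sum to at most $1$. Define
$$\begin{aligned}h_i(X,u)={}&\tfrac12\langle\mathrm{cl}_RX,(A_i-\mu I)\,\mathrm{cl}_RX\rangle+\tfrac\mu2\|X\|^2-\langle\mathrm{cl}_2X,\bar AS\rangle+\tfrac12\langle S,\bar AS\rangle\\&-\mu\sum_{j=1}^k\big[\Theta(z_j)+\alpha\,\Gamma(X-S_j)\,\phi(z_j)\big]+\tfrac{\alpha\mu}{20}\|u\|^2.\end{aligned}$$
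Note that $\bar AS=\sum_j\omega_j\,be_j^\top$ and $\langle S,\bar AS\rangle=\langle s,b\rangle\|\omega\|^2$. The gates $\Gamma(X-S_j)$ have disjoint supports, since $\|S_j-S_l\|=\sqrt2\|s\|>1/20$.

**Step 2: smoothness.** The map $z\mapsto\omega$ has derivatives up to order three bounded independently of $k$. To see this, consider $\psi(\theta)=\bigotimes_j(\cos\theta_j,\sin\theta_j)$. Its $l$-th derivative along $v$ has squared norm $\mathbb E(\sum_j\pm v_j)^{2l}\le C\|v\|^{2l}$, where the signs are independent and uniform. Moreover, $\omega_j=\|\Pi_j\psi\|^2$ at $\theta=(\vartheta(z_l))_l$, for mutually orthogonal coordinate projections $\Pi_j$. So for each unit vector $e$, $\langle e,\omega\rangle$ is a quadratic form in $\psi$ of norm at most $1$. The chain rule gives the claim.

All terms of $h_i$ except the first are independent of $i$, and their second and third derivatives are at most $C\mu$. For $\sum_j\Theta(z_j)$ this uses $R'\ge\sqrt k$, since its gradient in $z$ has norm at most $C\sqrt k$.

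Each derivative of the first term is a sum of expressions $U(A_i-\mu I)v$, with $U$ and $v$ independent of $i$. By (2),
$$\|(\nabla h_i-\nabla\bar h)_i\|_\star\le CR,\qquad\|(\nabla^2h_i)_i\|_\star\le C,$$
and the tuple of Hessians is $C(R^{-1}+\mu)$-Lipschitz. Since $\bar A\succeq\mu I$, we also have $\bar h(0,0)-\inf\bar h\le C\mu k$.

For an orthogonal map $V$ of $\mathbb R^{D\times M}$, let
$$f_i(x,u)=C_0^{-1}Lr^2\,h_i(Vx/r,u/r).$$
For a large absolute constant $C_0$, the hypotheses show that Assumptions 1–3 hold with starting point $0$. Set $c_1=\alpha/(4C_0)$. The algorithm must then find a point with $\|\nabla\bar h\|\le\alpha\mu/4$.

**Step 3: such a point has $z_j\ge5$ for all $j$.** If $\|X\|\ge2$, the gates vanish, and the first term of $\bar h$ is nondecreasing along rays. The radial derivative in $X$ is then at least $2\mu-\mu$. So $\|X\|<2$. In this region the first line of $\bar h$ equals $\frac12\langle X-S,\bar A(X-S)\rangle$.

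The gradient in $X$ now gives $\|\bar A(X-S)\|\le C\alpha\mu$. Hence $\|X-S\|\le C\alpha<1/80$. The derivative of the first line in $z_j$ is $-\langle X-S,\partial_j(\bar AS)\rangle$. It has size at most $C\alpha\mu$, and it is zero when $z_j\le4$.

If $\|u\|\ge R'$, the gradient in $u$ has norm at least $\alpha\mu R'/10-C\mu\sqrt k>\mu$, by the choice of $R'$. So $\|u\|<R'$ and $z_j=\langle a_j,u\rangle$.

Suppose $j$ is the first index with $z_j<5$.

- If $|z_j|\le2$, then $S=S_j$ and $\Gamma(X-S_j)=1$. The derivative along $a_j$ is at most $-\alpha\mu+\alpha\mu/5$.
- Otherwise $\Theta'(z_j)=1$, and that derivative is at most $-\mu+C\alpha\mu$.

For small $\alpha$, both cases contradict $\|\nabla\bar h\|\le\alpha\mu/4$.

**Step 4: the algorithm cannot reach such a point.** Draw $V$ and $(a_1,\dots,a_k)$ independently from Haar measure. Divide the run into phases $1,2,\dots$. A phase ends after the round in which its total price first exceeds $Q/k$. Treat the output as one more query point. Since the total price is at most $Q$, every query lies in a phase $j\le k$.

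Let $h_i^{(j)}$ be $h_i$ with $z_l$ replaced by $0$ for all $l\ge j$. In the *ideal run*, queries in phase $j$ are answered using $h_i^{(j)}$. The two functions agree near any point at which
$$|z_l|<1\quad\text{and}\quad\|X-S_l\|>1/40\qquad\text{for all }l\ge j.\tag{12}$$
We show that (12) holds at every query of the ideal run with probability at least $0.9$. On that event the real run coincides with the ideal one, and its output has $z_k<1$. By Step 3, this contradicts the success probability of $1/2$.

The algorithm submits at most $I'=\lfloor2BQ\rfloor+1$ vectors, counting Hessian-vector directions and the output.

*The first condition.* A query in phase $j$ depends on the frame only through $a_1,\dots,a_{j-1}$. So the conditional second moment of $z_l$, for $l\ge j$, is at most $4R'^2/(M-k)$. By Markov's inequality and a union bound, the condition fails with probability at most $4kI'R'^2/(M-k)\le0.05$.

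*The second condition.* We sample $V$ only as it is needed. Draw independent standard Gaussian matrices $G_1,\dots,G_{I'}\in\mathbb R^{D\times M}$ in advance. Maintain the subspace $\mathcal E$ on which $V^{-1}$ has been determined. Conditionally on the past, $V$ is a uniformly random isometry between the orthogonal complements of $V^{-1}\mathcal E$ and $\mathcal E$.

In each round, first process all submitted vectors. If one has a new orthogonal component, its image can be taken proportional to the projection of the next $G_t$ onto $\mathcal E^\perp$. This adds $G_t$ to $\mathcal E$.

Then form the answers. Consider a query to $h_i^{(j)}$ whose point and direction have images $X$ and $Y$. Its answer needs only $A_iX$, $A_iY$, the matrices $be_l^\top$ with $l\le j$, and the $S_l$ with $l<j$. Add these to $\mathcal E$, and sample their preimages with independent randomness.

For $l\le k$, let $\xi_l$ be the normalized component of $e_l$ orthogonal to all rows of all $G_t$ and to all $e_{l'}$ with $l'\le k$, $l'\ne l$. The removed component has expected squared norm at most $I'D/(M-k)$. So for large $M$, with probability at least $0.95$, we have $\langle\xi_l,e_l\rangle\ge1/2$ for every $l$.

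The map $X\mapsto X\xi_l$ commutes with each $A_i$. It annihilates every $G_t$, and also $be_{l'}^\top$ and $S_{l'}$ for $l'\ne l$. Hence $\mathcal E\xi_l=\{0\}$ before phase $l$.

During phase $l$, the space $\mathcal E\xi_l$ is generated from $b$ by the products of a scheme that uses each batch of the phase twice. The rounds of the phase preceding any query have total price at most $Q/k$. So every query in or before phase $l$ has $X\xi_l\in\mathcal K_q(A,b)$. By (11),
$$\|X-S_l\|\ge\|X\xi_l-\langle e_l,\xi_l\rangle s\|\ge\tfrac12\,\mathrm{dist}(s,\mathcal K_q(A,b))>1/40.$$
This proves (12) and the lemma. ∎

**Lemma 12 (Refinement).** *Suppose (10) holds for all $\mu'\ge\mu$ in dimensions up to $D$, and let $25\mu\le\gamma\le1$. Let $A$ be admissible of dimension less than $D$, with $\bar A\succeq\gamma I$. Then for every $b$, some scheme of cost at most $Cq\log^2(1/\mu)$ has an output $x$ with*
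$$\|\bar Ax-b\|\le14\mu\|\bar A^{-1}b\|.$$

*Proof.* The scheme may depend on $(A,b)$, so any real number can be used as a coefficient. Schemes can be concatenated, and their costs add.

**Products.** Given a unit vector $x$, we can reach $\bar Ax$ within $5\mu$ at cost at most $q\log_2(1/\mu)$. Start from $y=0$ and $\nu=1$. Suppose $\|y-\bar Ax\|\le\nu$, where $5\mu\le\nu\le1$.

Let $w_i=A_ix-y$, so that $\|w\|_\star\le3$. By Lemma 8, the tuple $(2\nu I+J(w_i))/5$ is admissible and has mean at least $(\nu/5)I$. Apply (10) with right side $(\nu/5,0)$. The vector part of any resulting output lies in the span of the queried $w_i$. By (8), a scheme of cost $q$ therefore reaches $\bar w$ within $\nu/2$. Add this estimate to $y$, halve $\nu$, and repeat.

**Relative accuracy.** Given $b\ne0$, we can reach $s=\bar A^{-1}b$ within $\|s\|/4$ at cost $q$. Scale so that $\|s\|=1$, and let
$$\widetilde A_i=\frac14\begin{pmatrix}\langle b,s\rangle+\gamma&-b^\top\\-b&A_i\end{pmatrix}.$$
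This tuple is admissible because $\|b\|\le1$. The quadratic form of its mean at $(a,v)$ is
$$\tfrac14\big(\langle v-as,\bar A(v-as)\rangle+\gamma a^2\big)\ge\tfrac\gamma{12}(a^2+\|v\|^2).$$
The mean maps $(1,s)$ to $(\gamma/4,0)$, so (10) gives distance at most $3/20<1/4$. The vector parts of a scheme for $\widetilde A$ form a scheme for $A$ started from $b$.

**Iteration.** Let $b_0=b$ and $d_t=\|\bar A^{-1}b_t\|$. Find $x_t$ within $d_t/4$ of $\bar A^{-1}b_t$. Find $y_t$ within $5\mu\|x_t\|$ of $\bar Ax_t$, and set $b_{t+1}=b_t-y_t$. Then
$$d_{t+1}\le\frac{d_t}4+\frac{5\mu}\gamma\cdot\frac{5d_t}4\le\frac{d_t}2.$$
After $t_*=\lceil\log_2(1/\mu)\rceil$ iterations, the sum $x=\sum_{t<t_*}x_t$ satisfies
$$\|\bar Ax-b\|\le\|b_{t_*}\|+\sum_{t<t_*}5\mu\|x_t\|\le\mu d_0+12.5\,\mu d_0.\qquad∎$$

## Appendix E. Proof of Corollary 4

**Upper bound.** Either norm gives mean-square smoothness with constant $L$ and gradient variance at most $\sigma^2$. Under these conditions, SPIDER (Fang et al., 2018) reaches expected gradient norm $\mathcal O(\epsilon)$ in any dimension with
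$$\mathcal O\big(\min\{\sigma^2\epsilon^{-2}+\sigma L\Delta\epsilon^{-3},\ n+\sqrt n\,L\Delta\epsilon^{-2}\}\big)$$
gradients. By (3), this is $\mathcal O(\min\{\sigma/\epsilon,\sqrt n\}\kappa)$. Markov's inequality and Theorem 1 give the first two terms.

The third term matters only when $n\le L^2/(\rho\epsilon)$. Under mean-square smoothness and a $\rho$-Lipschitz Hessian of $F$, Zhou (2026, Theorem 2) reaches gradient norm $\epsilon$ with any fixed success probability using
$$\big(1+\rho^{1/2}\Delta\epsilon^{-3/2}\big)\big(n+n^{3/4}L^{1/2}(\rho\epsilon)^{-1/4}\big)$$
queries, up to logarithms of the parameters and the dimension. Each query returns a value, a gradient and a Hessian-vector product. In this range and under (3), this count has the order of the third term. Theorem 1 applies again.

**Lower bound.** It suffices to treat the maximum norm, whose class is smaller, and we may assume $Q\le\kappa^2$. Let
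$$g=\min\{n,\lfloor c_1^4\sigma^2/(9\epsilon^2)\rfloor\}.$$
For $\epsilon\le c\sigma$, we have $g\ge L^2/(\rho\epsilon)$.

Split the indices into $g$ nearly equal groups. Each has weight between $1/(2g)$ and $2/g$. Let $w_i\in\mathbb R^g$ be the basis vector of the group containing $i$. Then $\nu=\|\bar w\|$ satisfies $1/g\le\nu^2\le\min\{1,2/g\}$. Set
$$\mu=\nu/3,\qquad r=\frac{\epsilon}{c_1L\mu},\qquad k=\Big\lfloor\frac{c_1\Delta}{\epsilon r}\Big\rfloor.$$
The choice of $g$ gives $L\mu/\rho\le r\le c_1\sigma/L$, and hence $k\ge1$.

Apply Lemma 11 to the tuple $(2\nu I+J(w_i))/3$ with right side $(\nu/3,0)$. By (8), $\bar w$ is within $\nu/5$ of the span of at most $2Q/k$ of the $w_i$. Any span of at most $g/2$ of them is at distance at least $1/\sqrt{8g}\ge\nu/4$ from $\bar w$. Therefore $Q>gk/4\ge c\sqrt g\,L\Delta/\epsilon^2$. ∎
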